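# The Sampling Bound of Koopman Operator-Based Reconstruction for Band-Limited Signals Is 3/2 of the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling theorem tells when samples determine a signal, but a given algorithm may need faster sampling. The Koopman operator-based reconstruction (KR) method of Zeng, Liu and Yuan fits a linear model to $M$ time delays and interpolates through a matrix logarithm. In this work, its sampling bound is determined for noiseless, undamped signals band-limited to $[-c,c]$, in the limit of a long record followed by $M\to\infty$. Finite-energy signals are recorded on two-sided windows. The bound is $3c$, against the Nyquist rate $2c$: 1) for sampling frequencies $\omega_s>3c$, the root-mean-square error is $O(\sin^M(\pi c/\omega_s))$ uniformly over signals, and this geometric rate is optimal; 2) for $2c<\omega_s<3c$, there are a finite-energy signal and a stationary Gaussian process whose errors grow arbitrarily fast along a subsequence; 3) at $\omega_s=3c$, all finite-energy signals are recovered, whereas recovery of all almost periodic signals at a time shift $\tau>0$ holds exactly when $\tau$ is at least half a sampling period.

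## I. INTRODUCTION

Reconstruction from samples raises two questions: whether the samples determine the signal, and whether the chosen algorithm finds it. Zeng, Liu and Yuan [1] approach both through the Koopman operator. Their sampling bound, which reduces to the Nyquist rate for band-limited signals, makes the generator recoverable as the principal logarithm of the sampled Koopman operator. Their KR method takes the same logarithm of a matrix identified from time delays, and it succeeds very close to the Nyquist rate in their finite-dimensional examples.

However, the identified matrix has eigenvalues of its own, which may approach the branch cut of the logarithm although the true spectrum stays away from it. The convergence result [1, Theorem 3], stated under additional hypotheses on the function space, uses a continuity lemma for the logarithm that needs one admissible contour around all these eigenvalues. This leads us to ask: *what is the sampling bound of the KR method itself?*

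Earlier work bears on this question from two perspectives. The first is operator approximation. The identification step is Hankel dynamic mode decomposition [2], whose strong convergence [3] and connection with orthogonal polynomials [4] are known, but strong convergence does not control a logarithm. In the long-record limit, KR is the Arnoldi approximation of a fractional power, that is, interpolation at Ritz values [5]. The standard guarantees [6] require the numerical range to avoid the cut, which here means $\omega_s>4c$.

The second perspective is the theory of orthogonal polynomials on the unit circle. Widom's lemma [7] bounds the number of zeros in compact sets off a supporting arc, and suitable measures can produce very irregular zeros [8]. Para-orthogonal polynomials have at most one zero in each gap of the support [9], [10], and interpolation at their zeros is studied in [11]. To our knowledge, no sharp convergence threshold is known for the interpolation that KR performs.

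This work shows that the threshold is three samples per period of the highest frequency. One eigenvalue near the cut is harmless, because the cut can be turned away from it. Two eigenvalues can pinch the cut, and this becomes possible exactly below $3c$. Theorem 1 gives convergence, Theorem 2 gives divergence below $3c$, and Theorem 3 completes the critical case. In particular, the conclusion of [1, Theorem 3] does not follow from the sampling condition alone.

Section II describes the method and its long-record limit. Section III proves convergence, and Section IV proves sharpness. Section V treats pointwise errors and signals that fill their band. Technical proofs are in the appendices.

### A. Notation

The sampling period is $T_s=2\pi/\omega_s$, and $\omega_s>2c$ throughout. We write
$$\theta=cT_s<\pi,\qquad \kappa=\sin(\theta/2),\qquad s=\tau/T_s,\qquad A_\theta=\{e^{i\phi}:|\phi|\le\theta\}.$$
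Thus $\omega_s\ge3c$ means $\theta\le2\pi/3$. The open unit disc is $\mathbb D$, the *cut* is $(-\infty,0]$, $z^s$ is the principal power, and $x_+=\max(x,0)$.

## II. PRELIMINARY

### A. Signal classes and the KR method

We consider nonzero signals of three types.

- **(S1)** Finite-energy signals $g(t)=\frac1{2\pi}\int_{-c}^cG(\omega)e^{i\omega t}d\omega$ with $G\in L^2$, in the $L^2(\mathbb R)$ norm.
- **(S2)** Almost periodic signals $g(t)=\sum_jd_je^{i\omega_jt}$ with distinct $\omega_j\in[-c,c]$ and $\sum|d_j|<\infty$, in the root-mean-square norm.
- **(S3)** Real, centered, stationary Gaussian processes with an atomless spectral measure on $[-c,c]$, in the norm $(\mathbb E|g(t)|^2)^{1/2}$.

Let $\mu$ be the normalized energy or power spectrum, carried to $A_\theta$ by $z=e^{i\omega T_s}$. For every finite sum,
$$\Big\|\sum_k d_k\,g(\cdot+s_kT_s)\Big\|=\|g\|\,\Big\|\sum_kd_kz^{s_k}\Big\|_\mu, \tag{1}$$
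where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. When $M$ delays are used, we assume that $\operatorname{supp}\mu$ has more than $M$ points. Statements about $M\to\infty$ thus concern infinite spectra; finite spectra are treated in [1].

The KR method forms the matrices $X=[g((n+k)T_s)]$ and $Y=[g((n+k+1)T_s)]$, with columns $0\le k<M$. The rows are $0\le n\le N$ for (S2) and (S3), as in [1], and $|n|\le N$ for (S1). With $\overline U=X^\dagger Y$, the reconstruction is
$$\hat g(t+\tau)=[g(t),\dots,g(t+(M-1)T_s)]\,\exp(s\operatorname{Log}\overline U)\,e_1. \tag{2}$$

### B. Orthogonal polynomials and the long-record limit

Let $\Phi_n$ and $\varphi_n$ be the monic and orthonormal polynomials of $\mu$. Put $\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)}$, and define $\varphi_n^*$ likewise. We use the following standard facts [12]. The zeros of $\Phi_n$ lie in $\mathbb D$, so $B_n=\Phi_n/\Phi_n^*$ is a Blaschke product. The Szegő recursion is
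$$\Phi_{n+1}=z\Phi_n-\bar\alpha_n\Phi_n^*,\qquad \|\Phi_{n+1}\|_\mu=\rho_n\|\Phi_n\|_\mu,\qquad \rho_n=\sqrt{1-|\alpha_n|^2},$$
where $\alpha_n\in\mathbb D$ are the Verblunsky coefficients. It implies
$$B_{n+1}=\frac{zB_n-\bar\alpha_n}{1-\alpha_nzB_n},\qquad \rho_n\varphi_{n+1}^*=(1-\alpha_nzB_n)\varphi_n^*. \tag{3}$$
The Christoffel–Darboux formula gives, for $w\in\mathbb D$ and every polynomial $\Pi$ of degree at most $n$,
$$|\Pi(w)|\le\|\Pi\|_\mu\,|\varphi_n^*(w)|\,(1-|w|^2)^{-1/2}. \tag{4}$$

Call $M$ *regular* if $\Phi_M$ has no zero on the cut. Let $p_{M,s}$ be the polynomial of degree less than $M$ that interpolates $z^s$ at the zeros of $\Phi_M$, counted with multiplicity.

**Proposition 1 (Long-record limit).** *Let $M$ be regular. As $N\to\infty$, the vector $\exp(s\operatorname{Log}\overline U)e_1$ tends to the coefficient vector of $p_{M,s}$, almost surely in case (S3). The relative error of the limiting reconstruction is*
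$$E_M(\tau):=\frac{\|g(\cdot+\tau)-\hat g(\cdot+\tau)\|}{\|g\|}=\|z^s-p_{M,s}\|_\mu. \tag{5}$$

*Proof.* After normalization, the inner products of the columns of $X$ and $Y$ tend to the moments of $\mu$. This follows from Parseval's identity for (S1), from direct averaging for (S2), and from ergodicity [13] for (S3).

Once $X$ has full column rank, $\overline U$ is a companion matrix whose last column solves a least-squares problem. In the limit, this problem minimizes $\|\cdot\|_\mu$ over monic polynomials of degree $M$. Hence $\overline U$ tends to the companion matrix $H$ of $\Phi_M$. Now $H^s=p_{M,s}(H)$, and $H^ke_1=e_{k+1}$ for $k<M$. Formula (5) follows from (1). ∎

For $\omega_s\ge3c$ and $M\ge3$, Lemma 2 will show that at most one zero lies on the cut, and that it is simple. We then define $p_{M,s}$ by giving that zero either argument $\pm\pi$, with $0^s=0$, and define $E_M$ by (5). Our upper bounds hold for both choices, so they cover every limit point of (2). Our counterexamples use only regular $M$.

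## III. THE SAMPLING BOUND OF THE KR METHOD

### A. Location of the identified eigenvalues

Let $z_1,\dots,z_M$ be the zeros of $\Phi_M$. Let $h_\theta(z)$ be the harmonic measure, at $z\in\mathbb D$, of the gap $\Gamma=\partial\mathbb D\setminus A_\theta$. Thus $h_\theta(0)=1-\theta/\pi$. Harnack's inequality reads
$$h_\theta(z)\ge\frac{1-d}{1+d}\,h_\theta(w),\qquad d=\Big|\frac{w-z}{1-\bar zw}\Big|. \tag{6}$$
Moreover, if $\theta\ge\pi/2$, then
$$h_\theta(x\zeta)\ge h_\theta(0)\qquad(0\le x<1,\ \zeta\in\overline\Gamma). \tag{7}$$
Indeed, the Poisson kernel is even, decreases on $[0,\pi]$ and has mean one. Its integral over $[0,\beta]$ is therefore at least $\beta$ for $\beta\le\pi$, and we apply this on both sides of $\zeta$.

The first lemma is an integrated form of the gap theorem of [9], [10], whose short proof we include.

**Lemma 1 (Harmonic measure of the eigenvalues).** *If $\operatorname{supp}\mu\subset A_\theta$, then*
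$$h_\theta(0)+\sum_{j=1}^Mh_\theta(z_j)\le1. \tag{8}$$

*Proof.* Suppose that $zB_M$ takes the same value $\lambda$ at $e^{i\phi_1}$ and $e^{i\phi_2}$, where $\theta<\phi_1<\phi_2<2\pi-\theta$. Then
$$z\Phi_M-\lambda\Phi_M^*=(z-e^{i\phi_1})(z-e^{i\phi_2})R,\qquad\deg R=M-1.$$
The left side is orthogonal to $z,\dots,z^M$, and hence to $zR$. This gives
$$\int\sin\frac{\phi_1-\phi}2\,\sin\frac{\phi_2-\phi}2\,|R(e^{i\phi})|^2\,d\mu=0,$$
which is impossible because both sines are positive for $|\phi|\le\theta$.

Thus $zB_M$ is injective on $\Gamma$, and its argument increases there by at most $2\pi$. The derivative of this argument is $1+\sum_j(1-|z_j|^2)/|e^{i\phi}-z_j|^2$. Integration over $\Gamma$ gives (8). ∎

Now let $\theta\le2\pi/3$ and $M\ge3$. Put $h=h_{2\pi/3}$, and order the zeros so that $h(z_1)\ge h(z_2)\ge\cdots$. Define
$$r=\max(|z_1|,|z_2|),\qquad\tilde B(w)=\prod_{j\ge3}\frac{w-z_j}{1-\bar z_jw},\qquad S=\{-xe^{i\gamma}:x\ge0,\ |\gamma|\le\pi/3\}.$$

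**Lemma 2 (At most one eigenvalue near the cut).** *Under these assumptions:*

1. *$S$ contains at most one zero of $\Phi_M$, counted with multiplicity.*
2. *$|\tilde B(w)|\ge1/125$ for $w\in S\cap\mathbb D$.*
3. *$r\ge(\omega_s-3c)/(\omega_s-c)$.*
4. *$r\ge\rho_{M-3}^2/136$.*

*Proof.* Lemma 1, applied to $A_{2\pi/3}$, gives $\sum_jh(z_j)\le2/3$. Also $h\ge1/3$ on $S\cap\mathbb D$ by (7). Since $M\ge3$ and $h>0$, part 1 follows.

Put $t_j=3h(z_j)$. Then $\sum t_j\le2$, so $t_j\le2/3$ for $j\ge3$. By (6), the $j$th factor of $\tilde B(w)$ has modulus at least $(1-t_j)/(1+t_j)$. Convexity gives $\log\frac{1+t}{1-t}\le\frac32t\log5$ on $[0,2/3]$. Summing over $j$ proves part 2.

By (6) and (8), $h_\theta(0)\big(1+2\frac{1-r}{1+r}\big)\le1$. Substituting $h_\theta(0)=1-2c/\omega_s$ gives part 3. Part 4 is proved in Appendix A. ∎

### B. Convergence

We need two estimates along rays, proved in Appendices B and C. The second is Hermite's remainder formula collapsed onto a cut, a device used for Arnoldi approximations in [14].

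**Lemma 3 (Growth near the cut).** *Let $w=-xe^{i\gamma}$ with $0<x<1$. Suppose that $\gamma=0$, or that $|\gamma|\le\pi/6$ and $\theta\le2\pi/3$. Then, for $0\le n\le M$,*
$$|\varphi_n^*(w)|^{-1}\le8\kappa^n(1-x^2)^{-1/2}.$$

**Lemma 4 (Error along a ray).** *Let $|\gamma|\le\pi/6$ and $0<s<M$. Suppose that the ray $w=-xe^{i\gamma}$, $x>0$, avoids $A_\theta$ and the zeros of $\Phi_M$, and that $\Phi_M$ has at most a simple zero at $0$. Let $f$ be the branch of $z^s$ cut along this ray, with $f(1)=1$ and $f(0)=0$. If $p$ interpolates $f$ at the zeros of $\Phi_M$ and $\deg p<M$, then*
$$\|f-p\|_\mu\le\frac{|\sin\pi s|}{\pi}\int_0^\infty\frac{x^s\,dx}{|\varphi_M(w)|\operatorname{dist}(w,A_\theta)}.$$

**Theorem 1 (Convergence).** *There is an absolute constant $C$ such that the following holds for every signal of type (S1), (S2) or (S3), every $\tau>0$, and every $M\ge\max(3,s+1)$.*

*(a) If $\omega_s>3c$, then*
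$$E_M(\tau)\le C\Big(\frac{\omega_s-c}{\omega_s-3c}\Big)^{(1-s)_+}\kappa^M.$$

*(b) If $\omega_s=3c$, then*
$$E_M(\tau)\le C\,\rho_{M-3}^{-(1-2s)_+}\,\kappa^M.$$
*In particular, $E_M(\tau)\le C\kappa^M$ for $\tau\ge T_s/2$. If $\mu$ is not purely singular, which includes all signals of type (S1), then $E_M(\tau)=O(\kappa^M)$ for every $\tau>0$.*

*Proof.* Below, $C$ denotes absolute constants. The error vanishes for integer $s$, so assume $s\notin\mathbb Z$.

We first turn the cut away from the only zero that can lie in $S$. If this zero has argument in $[2\pi/3,\pi]$, take $\gamma=\pi/6$. In all other cases, take $\gamma=-\pi/6$. By Lemma 2, the branch $f$ of Lemma 4 agrees with $z^s$ on $A_\theta$ and at every zero, so its interpolant is $p_{M,s}$. Moreover, the ray makes an angle of at least $\pi/6$ with every nonzero $z_j$ and every point of $A_\theta$. On the ray, therefore,
$$|w-z_j|\ge\tfrac12\max(x,|z_j|),\qquad\operatorname{dist}(w,A_\theta)\ge\tfrac12\max(1,x).$$
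Lemma 4 gives
$$E_M(\tau)\le\frac{2|\sin\pi s|}\pi\int_0^\infty\frac{x^s\,dx}{\max(1,x)\,|\varphi_M(w)|}. \tag{9}$$

For $x>1$ we have $|\varphi_M(w)|=x^M|\varphi_M^*(1/\bar w)|$, and $1/\bar w$ lies on the same ray. By Lemma 3 and $M\ge s+1$, this part of the integral is at most
$$8\kappa^M\int_1^\infty x^{-2}(1-x^{-2})^{-1/2}dx=4\pi\kappa^M. \tag{10}$$

For $x<1$ we have $\varphi_M=B_M\varphi_M^*$, and part 2 of Lemma 2 gives
$$|B_M(w)|\ge\frac{|w-z_1||w-z_2|}{4\cdot125}\ge\frac{x\max(x,r)}{2000}.$$
By Lemma 3, the interval $[1/2,1]$ contributes at most $C\kappa^M$ to (9). For the remaining interval, put $\Lambda=\sup_{0<x\le1/2}|\varphi_M^*(w)|^{-1}$. The integral $\int_0^1x^{s-1}\max(x,r)^{-1}dx$ is at most $r^{s-1}/(s(1-s))$ for $s<1$, and at most $1/(s-1)$ for $s>1$. The factor $|\sin\pi s|$ cancels these denominators up to an absolute constant. Hence
$$E_M(\tau)\le C\big(\kappa^M+\Lambda\,r^{-(1-s)_+}\big). \tag{11}$$
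Lemma 3 gives $\Lambda\le C\kappa^M$, so (a) follows from part 3 of Lemma 2.

For (b), formula (3) gives $|\varphi_{n+1}^*(w)|\ge|\varphi_n^*(w)|/(2\rho_n)$ when $|w|\le1/2$. Apply this three times and use Lemma 3 with $n=M-3$. Since $\kappa=\sqrt3/2$, we obtain $\Lambda\le C\rho_{M-3}\kappa^M$. Part 4 of Lemma 2 then gives
$$\Lambda\,r^{-(1-s)_+}\le C\rho_{M-3}^{\,1-2(1-s)_+}\kappa^M\le C\rho_{M-3}^{-(1-2s)_+}\kappa^M.$$
Finally, Rakhmanov's lemma [12, Section 4.3] states that $\limsup|\alpha_n|=1$ forces $\mu$ to be purely singular. For every other $\mu$, we thus have $\inf_n\rho_n>0$. ∎

**Remark 1 (The rate is optimal).** For a flat spectrum and $s\notin\mathbb Z$, no linear filter on these $M$ samples has a better geometric rate, even if it is designed with knowledge of the spectrum. This is the classical Bernstein–Walsh argument [15]; see [16] for optimal recovery from finitely many samples.

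Suppose that $\|z^s-\Pi_M\|_\mu=O(\kappa_0^M)$, with $\deg\Pi_M<M$ and $\kappa_0<\kappa$. By Nikolskii's inequality, $\sup_{A_\theta}|\Pi_{M+1}-\Pi_M|=O(\kappa_1^M)$ for some $\kappa_1<\kappa$. Hence $\Pi_M$ converges on the domain where the Green function of $\overline{\mathbb C}\setminus A_\theta$, with pole at infinity, is less than $\log(1/\kappa_1)$. The arc has capacity $\kappa$, so this function equals $\log(1/\kappa)$ at $0$. The limit is therefore a nonzero solution of $zf'=sf$ that is analytic at $0$, which is impossible.

**Remark 2 (Inverse Laplace-type signals).** Let $g=e^{\alpha t}g_0$ with $\alpha\in\mathbb R$ and $g_0$ of type (S1). Multiply row $n$ of $X$ and $Y$ by $e^{-\alpha nT_s}$, matching the norm that [1] uses for this class. Then $\overline U=e^{\alpha T_s}D^{-1}\overline U_0D$, where $D=\operatorname{diag}(e^{\alpha kT_s})$ and $\overline U_0$ is the matrix for $g_0$. The error for $g$ is $e^{\alpha(t+\tau)}$ times the error for $g_0$. Thus the threshold for this weighted method is also $3c$.

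## IV. SHARPNESS OF THE SAMPLING BOUND

We repeatedly use a stability property. For compact $I\subset(0,\infty)$, the condition
$$M\text{ is regular}\quad\text{and}\quad\min_{s\in I}E_M(sT_s)>D \tag{12}$$
is preserved by sufficiently small weak perturbations of $\mu$ on $A_\theta$. Indeed, $\Phi_M$ depends continuously on the moments, and the interpolant depends continuously on nodes off the cut.

### A. An example with three spectral lines

Let $\nu$ have mass $m\in(0,1)$ at $1$ and mass $(1-m)/2$ at each of $e^{\pm i\theta}$. It is the spectrum of a signal $d_0+d_1\cos ct$. Put $\lambda=-1-2\cos\theta$ and $m_1=m+(1-m)\cos\theta$. The two orthogonality relations give
$$\Phi_2(z)=z^2+(q+\lambda)z+q,\qquad q=-\frac{m_1+\lambda}{1+m_1}. \tag{13}$$
As $m$ varies, $q$ ranges over $(\cos\theta,1)$. If $\theta>2\pi/3$, then $x=1-2\cos(\theta/2)$ is positive, and $q=x^2$ produces a double zero at $-x$. This is the pinching of the cut. We next make it occur for infinitely many $M$ with a single signal.

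### B. Divergence below the bound

Let $2c<\omega_s<3c$, and fix $\theta'$ with $2\pi/3<\theta'<\min(\theta,3\pi/4)$. Call a probability density $W$ on the circle *admissible* if:

- it is even and supported in $A_{\theta'}$;
- its Carathéodory function $F(z)=\frac1{2\pi}\int\frac{e^{i\phi}+z}{e^{i\phi}-z}W\,d\phi$ extends continuously to $\overline{\mathbb D}$;
- $\alpha_n=0$ for all large $n\not\equiv2\pmod3$.

Admissible densities exist. Take a smooth even density $W_0$ that is invariant under rotation by $2\pi/3$ and supported close to the cube roots of unity. The symmetry forces $\Phi_n(0)=0$ unless $3$ divides $n$.

The next lemma steers zeros through the Verblunsky coefficients, in the spirit of [8], while keeping the density almost unchanged.

**Lemma 5 (Pinching the cut).** *Let $W$ be admissible, and let $M\equiv2\pmod3$ satisfy $\alpha_{M-2}=\alpha_{M-1}=0$. For every compact $I\subset(0,\infty)\setminus\mathbb Z$ and all $D,\epsilon>0$, there is an admissible $\tilde W$ that satisfies (12) and $|\tilde W-W|\le\epsilon W$.*

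*Proof.* Put $P=\Phi_{M-2}$, so that $\Phi_M=z^2P$. By (7), $h_{\theta'}\ge h_{\theta'}(0)>1/4$ on $(-1,0]$. Lemma 1 thus permits at most two zeros of $\Phi_M$ there, so $P$ has no zero on the cut.

Replace $\alpha_{M-2}$ and $\alpha_{M-1}$ by small real numbers $\alpha$ and $\beta$, and keep all other coefficients, which are real.

We first estimate the change of density. Write $F=(1+z\psi_0)/(1-z\psi_0)$. By Geronimus' theorem [12], the Schur iterates of $\psi_0$ satisfy
$$\psi_n=\frac{\alpha_n+z\psi_{n+1}}{1+\alpha_nz\psi_{n+1}}.$$
They are all continuous on $\overline{\mathbb D}$, and $1-z\psi_0=2/(F+1)$ does not vanish there. On the circle,
$$W=\operatorname{Re}F=\frac{1-|\psi_M|^2}{|1-z\psi_0|^2}\prod_{n<M}\frac{1-\alpha_n^2}{|1+\alpha_nz\psi_{n+1}|^2}.$$
The replacement leaves $\psi_M$ fixed and changes $\psi_0,\dots,\psi_{M-1}$ uniformly by $O(|\alpha|+|\beta|)$. Hence the new $F$ is continuous on $\overline{\mathbb D}$. The new measure therefore has an admissible density $\tilde W=(1+O(|\alpha|+|\beta|))W$.

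We next move the zeros. The new polynomial is
$$\Phi_M=z^2P-(\alpha z+\beta)P^*+\alpha\beta zP.$$
Since $z^2$ and $P$ are coprime, it factors as $(z^2+\xi z+\eta)\tilde P$, with real factors depending analytically on $(\alpha,\beta)$. To first order,
$$(\xi z+\eta)P\equiv-(\alpha z+\beta)P^*\pmod{z^2}.$$
As $P(0)P^*(0)\ne0$, the map $(\alpha,\beta)\mapsto(\xi,\eta)$ is invertible near $0$. For small $x>0$ and $0\le y\le x$, we can thus place the two small zeros at $-x\pm iy$, with $\alpha,\beta=O(x)$ depending continuously on $y$.

Fix $x$ so small that $|\tilde W-W|\le\epsilon W$ and that the zeros of $\tilde P$ stay away from the cut and from $-x\pm iy$. Then $M$ is regular for $y>0$. The coefficient of $z^{M-1}$ in $p_{M,s}$ is the sum of the residues of $z^s/\Phi_M$ at the zeros of $\Phi_M$. As $y\downarrow0$, it equals
$$\frac1y\operatorname{Im}\frac{(-x+iy)^s}{\tilde P(-x+iy)}+O(1)=\frac1y\Big(\frac{x^s\sin\pi s}{\tilde P(-x)}+o(1)\Big),$$
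uniformly for $s\in I$. Its modulus therefore tends to infinity. The norm of $p_{M,s}$ is at least this modulus times $\|\Phi_{M-1}\|=\sqrt{1-\alpha^2}\,\|P\|$. Since $\|z^s\|=1$, condition (12) holds for small $y$. ∎

**Theorem 2 (Divergence).** *Let $2c<\omega_s<3c$, and let $(D_M)$ be any positive sequence. There are a real signal of type (S1) and a process of type (S3), with the same spectrum, and regular indices $M_1<M_2<\cdots$ with the following property. For every $\tau>0$ that is not a multiple of $T_s$,*
$$E_{M_j}(\tau)>D_{M_j}\qquad\text{for all large }j.$$

*Proof.* Put $I_j=\{s\in(0,j+1):\operatorname{dist}(s,\mathbb Z)\ge1/(j+2)\}$. Starting from $W_0$, apply Lemma 5 successively with $I=I_j$, a sufficiently large $M_j>M_{j-1}$ congruent to $2$ modulo $3$, and $D=D_{M_j}$. This gives admissible densities with $|W_j-W_{j-1}|\le\epsilon_jW_{j-1}$.

Choose $\epsilon_j$ to decrease so fast that $W_j$ converges uniformly to a density $W$ with $W_0/2\le W\le2W_0$, and that each condition (12) already obtained survives in the limit. For the signal, take $G(\omega)=W(e^{i\omega T_s})^{1/2}$ on $[-c,c]$. For the process, take the spectral density $G^2$. Each positive noninteger $s$ lies in $I_j$ for all large $j$. ∎

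This signal belongs to the generator-bounded space of [1] with Koopman spectrum $i[-c,c]$, and it is sampled without aliasing. The failure is due to the algorithm alone.

### C. The critical sampling frequency

We now show that the restriction $\tau\ge T_s/2$ in Theorem 1(b) is sharp. Let $\mathcal W$ be the real Banach space of signals $\sum_{0<\omega<c}\operatorname{Re}(d_\omega e^{i\omega t})$ with finite norm $\sum|d_\omega|$. Its nonzero elements are of type (S2).

**Theorem 3 (Transition at half a sampling period).** *Let $\omega_s=3c$. For every $g$ in a dense $G_\delta$ subset of $\mathcal W$, there are regular indices $M_j\to\infty$ such that $E_{M_j}(\tau)\to\infty$ for all $0<\tau<T_s/2$.*

*Proof.* For $j\ge5$, let $V_j$ be the set of signals that satisfy (12) for some $M\ge j$, with $I=[1/j,\,1/2-1/j]$ and $D=j$. This set is open. By Baire's theorem, it suffices to show that it is dense.

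Finite sums $g_0$ with at least $j$ terms are dense in $\mathcal W$. The unnormalized spectrum $\mu_0$ of such a sum has $n\ge j$ atoms. They occur in conjugate pairs, and none is a cube root of unity. Let $P$ be the monic polynomial of degree $n$ that vanishes at these atoms, so that $P(0)=1$.

For $|q|\le1/4$, let $\nu_q$ be the measure of (13) with $\theta=2\pi/3$. Its quadratic orthogonal polynomial is $z^2+qz+q$. Consider
$$\mu=\mu_0+\epsilon|P|^{-2}\nu_q,\qquad M=n+2.$$
Write $\Phi_M=PQ+\epsilon R$, with $Q$ monic quadratic and $\deg R<n$. After division by $\epsilon$, the orthogonality relations become
$$\langle Q+\epsilon R/P,\ell\rangle_{\nu_q}=0\quad(\deg\ell\le1),$$
$$\langle R,\Pi\rangle_{\mu_0}+\langle PQ+\epsilon R,\Pi\rangle_{|P|^{-2}\nu_q}=0\quad(\deg\Pi<n).$$
At $\epsilon=0$, this linear system is block triangular and nonsingular. Hence, uniformly in $q$,
$$\Phi_M=(z^2+qz+q)P+O(\epsilon).$$

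By the intermediate value theorem, some $q=O(\epsilon)$ gives $\Phi_M(0)=\epsilon^3$. Then $\Phi_M=(z-a)(z-b)\tilde P$, where
$$\tilde P=P+O(\epsilon),\qquad a+b=O(\epsilon),\qquad ab=\epsilon^3/\tilde P(0)>0.$$
Thus $\delta=\max(|a|,|b|)=O(\epsilon)$. By Lemma 2, $a$ and $b$ are not both negative. They are therefore both positive or nonreal conjugates, and $M$ is regular.

In either case, the divided difference satisfies $[a,b]z^s\ge s\delta^{s-1}$. For positive $a,b$, this is the mean value theorem. For $a,b=\delta e^{\pm i\phi}$, it follows from $\sin s\phi\ge s\sin\phi$.

Write $p_{M,s}=p_0+\tilde P\ell$, where $p_0$ interpolates $z^s$ at the zeros of $\tilde P$ and has bounded coefficients. The linear polynomial $\ell$ interpolates $(z^s-p_0)/\tilde P$ at $a$ and $b$. So $\ell(a)=O(1)$, and the slope of $\ell$ is $[a,b]z^s/\tilde P(b)+O(1)$. Consequently, for small $\epsilon$ and all $s\in I$,
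$$|p_{M,s}(1)-1|\ge C_0^{-1}\epsilon^{s-1},\qquad\mu(\{1\})\ge C_0^{-1}\epsilon,$$
with $C_0$ independent of $\epsilon$. Hence $E_M(sT_s)$ is at least a positive constant times $\epsilon^{s-1/2}\ge\epsilon^{-1/j}$, which exceeds $j$ for small $\epsilon$.

Finally, move the atoms at $e^{\pm2\pi i/3}$ slightly into the arc, and split the atom at $1$ into a close conjugate pair. This preserves (12). The resulting measure is the spectrum of $g_0$ plus two cosines of amplitude $O(\sqrt\epsilon)$. Thus $g_0$ lies in the closure of $V_j$. ∎

## V. CONSEQUENCES FOR PARTICULAR SIGNALS

### A. Pointwise reconstruction

For (S1), the error is band-limited, so its supremum over $t$ is at most $\sqrt{c/\pi}\,\|g\|E_M(\tau)$. For Gaussian processes, the threshold also governs the output of [1] itself, namely (2) at $t=0$ with a one-sided record. Denote its long-record limit, or either limit point if $M$ is not regular, by $\hat g_M(\tau)$.

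**Proposition 2 (Almost sure behavior).** *If $\omega_s>3c$, then for every process of type (S3) and every $\tau>0$, $\hat g_M(\tau)\to g(\tau)$ almost surely. If $2c<\omega_s<3c$, there is a process of type (S3) such that, for every $\tau>0$ that is not a multiple of $T_s$, $\limsup_M|\hat g_M(\tau)|=\infty$ almost surely.*

*Proof.* The error has second moment $\|g\|^2E_M(\tau)^2$, which is summable in the first case. In the second case, apply Theorem 2 with $D_M=M^3$. For large $j$, the error at $M_j$ is a real centered Gaussian variable with standard deviation at least $\|g\|M_j^3$. Its modulus is at most $M_j$ with probability $O(M_j^{-2})$, and the Borel–Cantelli lemma applies. ∎

### B. Signals that fill the band

Our divergent signals have holes in their spectra. This is necessary: the absolutely continuous density must vanish on a set of positive measure.

**Proposition 3 (Convergence down to the Nyquist rate).** *Let $\omega_s>2c$, and suppose that the absolutely continuous density of $\mu$ is positive almost everywhere on $A_\theta$. Then all large $M$ are regular, and $E_M(\tau)=O(\kappa^M)$ for every $\tau>0$.*

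*Proof.* For such measures, Bello Hernández and López Lagomasino [17] proved that $|\alpha_n|\to\cos(\theta/2)>0$, and that $\Phi_{n+1}/\Phi_n$ converges locally uniformly on $\mathbb C\setminus A_\theta$ to an analytic function. When $\alpha_n\ne0$, every zero of $\Phi_n$ is a pole of this ratio. Hence, for large $M$, all $z_j$ stay at a distance at least some $\delta>0$ from $[-1,0]$.

By (6) and (8), $\sum_j(1-|z_j|)\le2/h_\theta(0)$. For $w\in(-1,0]$, the modulus $d_j$ of the $j$th factor of $B_M(w)$ satisfies
$$d_j\ge\delta/2,\qquad1-d_j^2\le2(1-|z_j|)/\delta^2.$$
Thus $|B_M|$ is bounded below on $(-1,0]$, uniformly for large $M$. Apply Lemma 4 with $\gamma=0$, noting that $\operatorname{dist}(-x,A_\theta)$ is at least a positive constant times $\max(1,x)$. Lemma 3 bounds the integral over $x<1$, and (10) bounds the rest. ∎

## VI. CONCLUSIONS

Firstly, the KR method has a sampling bound of its own. In the long-record limit and above the Nyquist rate, it recovers every finite-energy band-limited signal from two-sided records if and only if $\omega_s\ge3c$. It then attains the optimal geometric rate. Secondly, at the critical frequency, almost periodic signals show a further transition at half a sampling period. Thirdly, between $2c$ and $3c$, convergence depends on the distribution of the spectrum inside the band.

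Our results do not cover finite records, noise, or unweighted one-sided records of decaying signals. We also leave open how the threshold depends on the measure of the occupied spectrum, and whether a fixed signal is recovered at almost every sampling frequency above the Nyquist rate.

## APPENDIX A: PROOF OF PART 4 OF LEMMA 2

The claim is trivial for $r>1/24$, so assume $r\le1/24$. By (6), $h(z_1)$ and $h(z_2)$ are at least $\frac{1-r}{3(1+r)}$, and $h(z_j)\ge(1-|z_j|)/6$. Since $\sum h(z_j)\le2/3$, we obtain $\sum_{j\ge3}(1-|z_j|)\le8r$. Hence $|\tilde B(0)|\ge1-8r$.

For $|u|\le1$ and $|\beta|\le1/2$,
$$\Big|\frac{u-\beta}{1-\bar\beta u}-u\Big|\le4|\beta|.$$
In the supremum norm on the circle, this gives $\|B_M-z^2\tilde B\|_\infty\le8r$. Now use (3), the identity $|\alpha_n|=|B_{n+1}(0)|$ and the maximum principle. We obtain successively
$$|\alpha_{M-1}|\le r,\qquad\|B_{M-1}-z\tilde B\|_\infty\le12r,\qquad|\alpha_{M-2}|\le12r,\qquad\|B_{M-2}-\tilde B\|_\infty\le60r.$$
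Thus $|\alpha_{M-3}|\ge1-68r$, and $\rho_{M-3}^2\le136r$. ∎

## APPENDIX B: PROOF OF LEMMA 3

We use a Chebyshev polynomial transplanted to the arc. Let $u,v$ be the roots of
$$u^2-(1-z)u-\kappa^2z=0,\qquad|u|\ge|v|.$$
Then $\Pi(z)=u^n+v^n$ is a polynomial of degree at most $n$. For $z=e^{i\phi}\in A_\theta$, the substitution $u=i\kappa e^{i\phi/2}y$ gives $y^2+2\kappa^{-1}\sin(\phi/2)y+1=0$. Both roots $y$ have modulus one, so $\|\Pi\|_\mu\le2\kappa^n$.

At $z=-x<0$, the roots satisfy $u>1$ and $v>0$, so $\Pi(-x)\ge1$.

Now let $\theta\le2\pi/3$, so that $\kappa^2\le3/4$. If a root $u$ has modulus one, then $z=(1-u)/(1-\kappa^2\bar u)$. This forces $z=0$ or
$$|\arg z|\le\pi/2+\arcsin(3/4)<5\pi/6.$$
By continuity from the negative axis, $|u|>1$ at every point $w$ of the lemma. There $|v|=\kappa^2|w|/|u|\le3/4$, so $|\Pi(w)|\ge1/4$.

In both cases, (4) gives the claim. ∎

## APPENDIX C: PROOF OF LEMMA 4

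Suppose first that $\Phi_M(0)\ne0$. For $z\in A_\theta$, Hermite's formula gives
$$f(z)-p(z)=\frac{\Phi_M(z)}{2\pi i}\oint\frac{f(w)\,dw}{\Phi_M(w)(w-z)},$$
where the contour is a keyhole around the ray. The large circle contributes nothing in the limit because $s<M$, and the small circle contributes nothing because $s>0$. The jump of $f$ across the ray has modulus $2|\sin\pi s|x^s$. Therefore
$$|f(z)-p(z)|\le\frac{|\sin\pi s|}\pi\,|\Phi_M(z)|\int_0^\infty\frac{x^s\,dx}{|\Phi_M(w)|\operatorname{dist}(w,A_\theta)}.$$

If there is a simple node at $0$, move it to $\epsilon>0$ and let $\epsilon\downarrow0$. The interpolant converges, and $|w-\epsilon|\ge|w|$ on the ray, so the same inequality holds. Taking the $L^2(\mu)$ norm and using $\varphi_M=\Phi_M/\|\Phi_M\|_\mu$ completes the proof. ∎
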